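\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pt}{\tilde{\mathbb P}}
\newcommand{\Et}{\tilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A coupling proof of the central limit theorem for Gaussian mixture approximations in nonlinear filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crisan and Li gave a central limit theorem for a filter built from $n$ Gaussian measures with variances of order $n^{-\varepsilon}$. We present a short, self-contained proof. The filters of all sizes are placed on one probability space in such a way that the rescaled error converges in mean square, uniformly in time. The Gaussian limit comes from the classical central limit theorem for independent variables, and no tightness criterion or martingale problem is needed. One linear estimate yields the rate of convergence, the limit and its uniqueness, for every $\varepsilon>0$ and in every dimension. The proof also corrects the original description of the limit.
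\end{abstract}

\section{Introduction}

In stochastic filtering one tracks a random process $X$, the \emph{signal}, which is seen only through a noisy process $Y$, the \emph{observation}. The object to be computed is the law $\pi_t$ of $X_t$ given the observations up to time $t$, or its unnormalised version $\rho_t$, which solves a linear stochastic PDE.

Closed formulae are rare, and $\pi_t$ is usually replaced by a weighted sum of simple measures. Particle filters use point masses. The algorithm of Crisan and Li \cite{CL1} uses $n$ Gaussian measures with variances of order $n^{-\varepsilon}$, resampled at regular times. Its mean square error is bounded in \cite{CL1}, and the limit in distribution of the rescaled error is the subject of \cite{CL2}.

Fluctuations of point mass approximations have been studied at length. We mention Del Moral and Guionnet \cite{DG}, Del Moral \cite{DM} and Chopin \cite{Ch} for discrete time, and Crisan and Xiong \cite{CX} for continuous time. Kurtz and Xiong \cite{KX} treat weighted interacting diffusions and obtain a distribution-valued limit.

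For Gaussian mixtures, the only argument we know is that of \cite{CL2}. It imports the rate and a sixth order expansion from \cite{CL1}, and proves tightness by the criteria of Roelly-Coppoletta and Kurtz. It then identifies subsequential limits through a martingale problem and the Kurtz--Protter theorem, and concludes with the uniqueness theorem of Lucic and Heunis and an infinite-dimensional Yamada--Watanabe theorem. Our purpose is to give a proof that needs none of these steps.

\subsection{Contribution of the paper}

Let $\pi^n$ and $\rho^n$ be the approximations described in Section 3, with parameter $\varepsilon>0$ and resampling step $\delta$. Put
\[
r_n=n^{\min\{\varepsilon,1/2\}},\qquad U^n_t=r_n(\rho^n_t-\rho_t),\qquad \bar U^n_t=r_n(\pi^n_t-\pi_t).
\]
For $\varepsilon\le1/2$ these are the error processes of \cite{CL2}. Assumption (A), the measure $\Pt$, the generator $A$ and the function $h$ are introduced in Section 2. The terms $U_0$ and $\Lambda$ are given explicitly in \eqref{eq:Lambda}.

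\begin{theorem}\label{thm:main}
Let Assumption (A) hold, let $\varepsilon>0$, and let $T=N\delta$ for an integer $N\ge1$.
\begin{enumerate}
\item[(i)] For $\varphi\in C_b^4(\R^d)$,
\[
\Et\sup_{t\le T}|\rho^n_t(\varphi)-\rho_t(\varphi)|^2+\Et\sup_{t\le T}|\pi^n_t(\varphi)-\pi_t(\varphi)|^2\le C\|\varphi\|_{4,\infty}^2\,n^{-\min\{2\varepsilon,1\}}.
\]
\item[(ii)] There is a unique field $U$ (see Definition \ref{def:field}) such that, for all $\varphi\in C_b^6(\R^d)$,
\begin{equation}\label{eq:limit}
U_t(\varphi)=U_0(\varphi)+\int_0^tU_s(A\varphi)\,ds+\int_0^tU_s(h\varphi)\,dY_s+\Lambda^\varphi_t.
\end{equation}
\item[(iii)] Let $\bar U_t(\varphi)=\big(U_t(\varphi)-\pi_t(\varphi)U_t(\one)\big)/\rho_t(\one)$. The approximations and $U$ can be realised on one probability space, with the same $Y$, so that for all $\varphi\in C_b^4(\R^d)$
\[
\Et\sup_{t\le T}|U^n_t(\varphi)-U_t(\varphi)|^2+\Et\sup_{t\le T}|\bar U^n_t(\varphi)-\bar U_t(\varphi)|^2\longrightarrow0.
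\]
In particular $(U^n,\bar U^n)$ is tight and converges in distribution to $(U,\bar U)$. This holds in $D_{\R^{\mathbb N}}[0,T]$ after evaluation on any sequence of such test functions, and also in $D_{H\times H}[0,T]$ for a Hilbert space $H$ of tempered distributions.
\item[(iv)] Suppose that $\varepsilon>1/2$ and that the signal is not deterministic on $[0,T]$. Then, for some $\varphi\in C_c^\infty(\R^d)$, both $n^\varepsilon|\rho^n_T(\varphi)-\rho_T(\varphi)|$ and $n^\varepsilon|\pi^n_T(\varphi)-\pi_T(\varphi)|$ tend to infinity in probability.
\end{enumerate}
For $\varepsilon\le1/2$ the exponent in (i) is exact, so $\varepsilon=1/2$ is the best choice in this range. Parts (i), (iii) and (iv) also hold under the original measure $\mathbb P$.
\end{theorem}

\begin{remark}\label{rem:corrections}
This is Theorem 1.1 of \cite{CL2}, under the same hypotheses on the coefficients and with three corrections. The limit is distribution-valued and need not be a measure. The formula for $\Lambda$ has to be amended. Divergence can fail for a deterministic signal. The example in the Appendix shows that each correction is necessary.

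In addition, \cite{CL2} does not say how the initial means are chosen, and the theorem cannot hold for an arbitrary choice. We sample them independently from $\pi_0$, as in the classical filter \cite[Chapter 9]{BC} that the algorithm generalises.
\end{remark}

The idea of the proof is as follows. During one resampling period, all particles are the same function of independent random seeds. The law of a seed depends neither on $n$ nor on the past, and all the interaction sits in the function. We couple the empirical processes of the seeds with their Gaussian limit, once and for all. It then suffices to show that the function converges in $L^2$, and this is a statement about a single particle.

Several ingredients are borrowed. Lemma \ref{lem:seeds} is a version, with random integrands, of the ``special construction'' of empirical processes \cite[Chapter 3]{SW}. Writing resampling as a quantile transform is familiar from sequential quasi-Monte Carlo \cite{GC} and from coupled particle filters \cite{BJST}. The decomposition into local sampling errors follows \cite[Chapter 9]{DM}. The mild Zakai equation is used for error bounds in \cite{CO,CL1}, and solving it by iteration is classical \cite{Oc}.

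The paper is arranged as follows. Section 2 recalls the filtering problem and proves the linear estimate. Section 3 describes the algorithm and the limiting equation. Section 4 constructs the coupling, and Section 5 passes to the limit. Section 6 concludes, and the Appendix justifies Remark \ref{rem:corrections}.

\subsection{Notations}
\begin{itemize}\itemsep0pt
\item $C_b^k$ -- functions on $\R^d$ with bounded continuous derivatives of orders $0,\dots,k$. The sum of the supremum norms of these derivatives is $\|\cdot\|_{k,\infty}$.
\item $C_b^{1,2}$ -- the analogous space of functions $\psi_s(x)$, with one derivative in $s$ and two in $x$.
\item $\varphi_k\to\varphi$ \emph{boundedly} -- $\sup_k\|\varphi_k\|_{2,\infty}<\infty$, and the derivatives of orders $0,1,2$ converge locally uniformly.
\item $D^2\varphi$, $\Delta\varphi$ -- the Hessian and the Laplacian. For symmetric matrices, $w:w'=\operatorname{tr}(ww')$.
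\item $\Gamma_{x,w}$ -- the Gaussian measure with mean $x$ and covariance matrix $w$.
\item $D_E[0,T]$ -- the Skorokhod space of c\`adl\`ag paths in $E$.
\item $\|\cdot\|_p$ -- the $L^p$ norm of a random variable. Throughout, $2\le p<\infty$ is arbitrary.
\item $C$ -- a constant depending only on $p$, $T$, the coefficients and the parameters $\delta,\beta$ of the algorithm.
\end{itemize}
Operators and functionals act on vectors and matrices entry by entry, and integrals against $dY$ include a sum over the components of $h$.

\section{The Filtering Problem and Key Result}

Under $\mathbb P$, the signal in $\R^d$ and the observation in $\R^m$ satisfy
\[
dX_t=f(X_t)\,dt+\sigma(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0.
\]
Here $V$ and $W$ are Brownian motions, $X_0$ has law $\pi_0$, and the three are independent. Write $\Sigma=\sigma\sigma^\top$ and $A\varphi=f\cdot\nabla\varphi+\frac12\Sigma:D^2\varphi$. Let $(\mathcal Y_t)$ be the augmented filtration of $Y$, and $\mathcal Y=\bigvee_t\mathcal Y_t$.

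\begin{assumption}[A]
The entries of $f$ and $\sigma$ belong to $C_b^6$, and those of $h$ belong to $C_b^2$.
\end{assumption}

We recall some standard facts \cite[Chapters 3 and 4]{BC}. Under the reference measure $\Pt$, the signal keeps its law and $Y$ is a Brownian motion independent of it. One has $\pi_t=\rho_t/\rho_t(\one)$, where
\begin{equation}\label{eq:KS}
\rho_t(\varphi)=\Et\Big[\varphi(X_t)\exp\Big(\int_0^th(X_s)\,dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big)\,\Big|\,\mathcal Y\Big].
\end{equation}
For $\psi\in C_b^{1,2}$, the Zakai equation reads
\begin{equation}\label{eq:zakai}
\rho_t(\psi_t)=\pi_0(\psi_0)+\int_0^t\rho_s(\partial_s\psi_s+A\psi_s)\,ds+\int_0^t\rho_s(h\psi_s)\,dY_s.
\end{equation}
In particular $\rho(\one)$ is the stochastic exponential of $\int\pi_s(h)\,dY_s$. As $h$ is bounded, $\sup_{t\le T}\rho_t(\one)^{\pm1}$ has moments of all orders. We work under $\Pt$ unless stated otherwise.

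Let $P_t\varphi(x)=\mathbb E\varphi(X^x_t)$ be the semigroup of the signal. The map $x\mapsto X^x_t$ is six times differentiable in every $L^p$, with derivatives that are bounded and continuous in $L^p$. Differentiation under the expectation and Kolmogorov's backward equation give the following for $t\le T$; see \cite[Sections 2.8 and 2.9]{Kr}. No ellipticity is required.
\begin{enumerate}\itemsep0pt
\item[(P1)] $P_t$ maps $C_b^k$ to itself and $\|P_t\varphi\|_{k,\infty}\le C\|\varphi\|_{k,\infty}$, for $k\le6$.
\item[(P2)] For $\varphi\in C_b^2$, the function $\psi_s=P_{t-s}\varphi$ belongs to $C_b^{1,2}$ and $\partial_s\psi_s+A\psi_s=0$.
\item[(P3)] If $s_k\to s$ and $\varphi_k\to\varphi$ boundedly, then $P_{s_k}\varphi_k\to P_s\varphi$ boundedly.
\end{enumerate}

\begin{definition}\label{def:field}
Let $(\mathcal G_t)$ be a filtration for which $Y$ is a Brownian motion. A \emph{field} is a family of random variables $Z_t(\varphi)\in L^2(\mathcal G_t)$, $t\le T$, $\varphi\in C_b^2$, which is linear in $\varphi$, measurable in $t$, and such that
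\begin{enumerate}\itemsep0pt
\item[(F1)] $\tn Z_2<\infty$, where $\tn Z_p=\sup\{\|Z_t(\varphi)\|_p:\ t\le T,\ \|\varphi\|_{2,\infty}\le1\}$;
\item[(F2)] $Z_t(\varphi_k)\to Z_t(\varphi)$ in $L^2$ whenever $\varphi_k\to\varphi$ boundedly.
\end{enumerate}
For fields we write $Z^n\to Z$ if $\sup_n\tn{Z^n}_2<\infty$ and $Z^n_t(\varphi)\to Z_t(\varphi)$ in $L^2$ for all $t$ and $\varphi$.
\end{definition}

An adapted measurable process of signed measures whose total variation is bounded in $L^2$ is a field. So are its first and second spatial derivatives. For a field $Z$, put
\begin{equation}\label{eq:K}
(KZ)_t(\varphi)=\int_0^tZ_s(hP_{t-s}\varphi)\,dY_s.
\end{equation}
The integrand is measurable in $s$, since by (P3) and (F2) it is the limit of $Z_s(hP_{t-\lfloor ks\rfloor/k}\varphi)$.

\begin{proposition}\label{prop:linear}
\begin{enumerate}\itemsep0pt
\item[(a)] For each field $F$ there is exactly one field $Z=(I-K)^{-1}F$ with $Z=F+KZ$. It satisfies $\tn Z_p\le C\tn F_p$.
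\item[(b)] If $F^n\to F$, then $(I-K)^{-1}F^n\to(I-K)^{-1}F$.
\item[(c)] If a field satisfies $Z_t(\varphi)=\int_0^tZ_s(A\varphi)\,ds+\int_0^tZ_s(h\varphi)\,dY_s$ for all $\varphi\in C_b^6$, then $Z=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fields form a Banach space under $\tn\cdot_2$. By (P1), (P3), It\^o's isometry and dominated convergence, $KZ$ is a field (it is even $L^2$-continuous in $t$), and $Z^n\to Z$ implies $KZ^n\to KZ$. The Burkholder--Davis--Gundy inequality and (P1) give
\[
\|(KZ)_t(\varphi)\|_p^2\le C\int_0^t\|Z_s(hP_{t-s}\varphi)\|_p^2\,ds,\qquad\|hP_{t-s}\varphi\|_{2,\infty}\le C\|\varphi\|_{2,\infty}.
\]
By iteration, $\tn{K^kZ}_p^2\le\frac{(CT)^k}{k!}\tn Z_p^2$. Hence $\sum_{k\ge0}K^k$ is the inverse of $I-K$, which proves (a). Passing to the limit term by term in this series proves (b).

For (c), mollification and (F2) extend the equation to $\varphi\in C_b^4$. For such $\varphi$ it gives $\|Z_r(\varphi)-Z_s(\varphi)\|_2\le C\tn Z_2\|\varphi\|_{4,\infty}|r-s|^{1/2}$. Now fix $t$ and $\varphi\in C_b^6$, and let $\psi_s=P_{t-s}\varphi$. By (P1) and (P2), for $s<r\le t$,
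\[
\|\psi_r-\psi_s\|_{4,\infty}=O(r-s),\qquad\|\psi_r-\psi_s+(r-s)A\psi_s\|_{2,\infty}=O\big((r-s)^2\big).
\]
Put $z_s=Z_s(\psi_s)-\int_0^sZ_u(h\psi_u)\,dY_u$. The equation for the fixed test function $\psi_s$ yields
\[
z_r-z_s=Z_r\big(\psi_r-\psi_s+(r-s)A\psi_s\big)+\int_s^r(Z_u-Z_r)(A\psi_s)\,du+\int_s^rZ_u\big(h(\psi_s-\psi_u)\big)\,dY_u.
\]
Each term is $O((r-s)^{3/2})$ in $L^2$, so $z$ is constant and $z_t=z_0=0$. Thus $Z=KZ$ on $C_b^6$, and on $C_b^2$ by (F2). Part (a) gives $Z=0$.
\end{proof}

\section{Gaussian Mixtures Approximation}

We recall the algorithm of \cite{CL1,CL2}, written in dimension $d$. Fix $\beta>0$, and put $\alpha=n^{-\varepsilon}$ and $t_i=i\delta$. All the randomness used by the algorithm is independent of $Y$.

\medskip\noindent\textbf{Initialisation}: The means $v_1(0),\dots,v_n(0)$ are drawn independently from $\pi_0$, and $\xi^n_0=1$.

\medskip\noindent\textbf{Recursion}: On $[t_i,t_{i+1})$, with independent Brownian motions $V^{(j)}$,
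\[
da_j=a_jh(v_j)\,dY,\qquad dv_j=f(v_j)\,dt+\sqrt{1-\alpha}\,\sigma(v_j)\,dV^{(j)},\qquad d\omega_j=\alpha\Sigma(v_j)\,dt,
\]
starting from $a_j(t_i)=1$ and $\omega_j(t_i)=\alpha\beta I$. The approximations are
\[
\rho^n_t=\frac{\xi^n_i}{n}\sum_{j=1}^na_j(t)\,\Gamma_{v_j(t),\omega_j(t)},\qquad\pi^n_t=\frac{\rho^n_t}{\rho^n_t(\one)}.
\]

\noindent\textbf{Correction}: At time $t_{i+1}-$, a point $\hat v_j$ is drawn from each $\Gamma_{v_j,\omega_j}$, independently. Define a number $\xi^n_{i+1}$ and a probability measure $\eta^n_{i+1}$ by
\[
\xi^n_{i+1}\eta^n_{i+1}=\frac{\xi^n_i}{n}\sum_{j=1}^na_j(t_{i+1}-)\,\delta_{\hat v_j}.
\]
The new means are $n$ independent draws from $\eta^n_{i+1}$. This is multinomial resampling. We also set $\eta^n_0=\pi_0$.

\medskip
The limit is described by an \emph{ideal particle} $(b,v,w)$. On $[t_i,t_{i+1})$ and conditionally on $\mathcal Y$, let $v$ solve the signal equation with initial law $\pi_{t_i}$, and let
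\[
b_t=\rho_{t_i}(\one)+\int_{t_i}^tb_sh(v_s)\,dY_s,\qquad w_t=\beta I+\int_{t_i}^t\Sigma(v_s)\,ds.
\]
For a bounded matrix-valued function $\Psi$ and a bounded scalar function $g$, put
\[
\theta_t(\Psi)=\tfrac12\Et[b_t\,w_t:\Psi(v_t)\mid\mathcal Y],\qquad\gamma_t(g)=\Et[b_t^2\,g(v_t)\mid\mathcal Y].
\]
The \emph{noise} $M$ is, conditionally on $\mathcal Y$, a centred Gaussian family with covariance
\begin{equation}\label{eq:cov}
\Et[M_t(\varphi)M_r(\phi)\mid\mathcal Y]=\sum_{0\le t_i\le t\wedge r}\rho_{t_i}(\one)^2\big[\pi_{t_i}(\varphi\phi)-\pi_{t_i}(\varphi)\pi_{t_i}(\phi)\big]+\int_0^{t\wedge r}\gamma_s(\nabla\varphi^\top\Sigma\nabla\phi)\,ds.
\end{equation}
The \emph{bias} is
\begin{equation}\label{eq:Q}
Q_t(\varphi)=\frac\beta2\sum_{0\le t_i\le t}\rho_{t_i}(\Delta\varphi)+\int_0^t\theta_s\big(AD^2\varphi-D^2(A\varphi)\big)\,ds+\int_0^t\theta_s\big(hD^2\varphi-D^2(h\varphi)\big)\,dY_s.
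\end{equation}

\subsection*{Discussion on the parameter $\varepsilon$}

The noise will enter the error with the factor $n^{-1/2}$, and the bias with the factor $\alpha$. After rescaling, both factors are at most $1$, and
\[
r_nn^{-1/2}\to c_M=1_{\{\varepsilon\ge1/2\}},\qquad r_n\alpha\to c_Q=1_{\{\varepsilon\le1/2\}}.
\]
Apart from $\alpha\to0$, this is all that the proof of convergence uses about $\varepsilon$. The data of equation \eqref{eq:limit} are
\begin{equation}\label{eq:Lambda}
U_0(\varphi)=c_MM_0(\varphi)+c_QQ_0(\varphi),\qquad\Lambda^\varphi_t=c_MM_t(\varphi)+c_QQ_t(\varphi)-U_0(\varphi).
\end{equation}

\section{Step One: Coupling}

A \emph{seed} is a triple $\zeta=(u,V,y)$ of independent variables: $u$ is uniform on $[0,1]$, $V$ is a Brownian motion, and $y$ is standard normal in $\R^d$. Let $\nu$ be its law and $\mathbb S$ the Polish space in which it takes values. Let $1,e_1,e_2,\dots$ be an orthonormal basis of $L^2(\nu)$.

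For independent seeds, the classical central limit theorem says that the sequence
\begin{equation}\label{eq:sums}
\Big(\frac1{\sqrt n}\sum_{j=1}^ne_k(\zeta^n_j)\Big)_{k\ge1}
\end{equation}
converges in law, in $\R^{\mathbb N}$, to a sequence $(g_k)$ of independent standard normal variables. By Skorokhod's representation theorem there are copies that converge almost surely. For each $n$, draw $(\zeta^n_1,\dots,\zeta^n_n)$ from its conditional law given that \eqref{eq:sums} equals the $n$th copy. Each row $(\zeta^n_j)_{j\le n}$ then has law $\nu^{\otimes n}$, and \eqref{eq:sums} converges almost surely to $(g_k)$. Each coordinate also converges in $L^2$, because all the second moments equal $1$.

Call the family $\big((\zeta^n_j)_{j\le n<\infty},(g_k)\big)$ a \emph{block}. Take independent blocks indexed by $i\ge0$, independent of $Y$. Let $\mathcal H_i$ be generated by $\mathcal Y$ and the blocks $0,\dots,i-1$. Let $\mathcal G_t$ be generated by $\mathcal Y_t$ and all the blocks.

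Let $\Phi$ be a $\mathcal B(\mathbb S)\otimes\mathcal H_i$-measurable function on $\mathbb S\times\Omega$. Its norms are taken under $\nu\otimes\Pt$, and $\nu(\Phi)$ is its integral over the seed alone. For $\|\Phi\|_2<\infty$, define
\[
\nu^i_n(\Phi)=\frac1n\sum_{j=1}^n\Phi(\zeta^{n,i}_j),\qquad G^i_n(\Phi)=\sqrt n\big(\nu^i_n(\Phi)-\nu(\Phi)\big),\qquad G^i(\Phi)=\sum_{k\ge1}\nu(\Phi e_k)\,g^i_k.
\]
Given $\mathcal H_i$, the variables $G^i(\Phi)$ are jointly Gaussian and centred, with covariance $\nu(\Phi\Phi')-\nu(\Phi)\nu(\Phi')$.

\begin{lemma}\label{lem:seeds}
\begin{enumerate}\itemsep0pt
\item[(a)] $\|\nu^i_n(\Phi)\|_p\le\|\Phi\|_p$, $\ \|G^i_n(\Phi)\|_p\le C\|\Phi\|_p$, and $\|G^i(\Phi)\|_2\le\|\Phi\|_2$.
\item[(b)] If $\Phi_n\to\Phi$ in $L^2$, then $\nu^i_n(\Phi_n)\to\nu(\Phi)$ and $G^i_n(\Phi_n)\to G^i(\Phi)$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal H_i$, the variables $\Phi(\zeta^{n,i}_j)$, $j\le n$, are independent and identically distributed. The three bounds in (a) are therefore the inequalities of Minkowski, Marcinkiewicz--Zygmund and Bessel. They imply the first claim in (b). They also reduce the second to the case $\Phi_n=\Phi$, with $\Phi$ in a total subset of $L^2$. Take $\Phi=\chi$ or $\Phi=\chi e_k$, where $\chi$ is bounded and $\mathcal H_i$-measurable. In the first case both sides vanish. In the second, $G^i_n(\Phi)=\chi G^i_n(e_k)\to\chi g^i_k=G^i(\Phi)$ by construction.
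\end{proof}

To turn seeds into particles, we use a Borel map $q$ with two properties. For each probability measure $\eta$ on $\R^d$, the variable $q(\eta,u)$ has law $\eta$. If $\eta_k\to\eta$ weakly, then $q(\eta_k,u)\to q(\eta,u)$ in probability. For $d=1$, the quantile function does this. For general $d$, such a family is provided by the theorem of Blackwell and Dubins \cite{BD}. Being continuous in probability on a separable metric space, it has a jointly Borel version.

Given $\xi^n_i$ and $\eta^n_i$, define the \emph{generic particle} on $\mathbb S\times\Omega$, for $t\in[t_i,t_{i+1})$, by
\begin{equation}\label{eq:generic}
\begin{gathered}
v^n_t=q(\eta^n_i,u)+\int_{t_i}^tf(v^n_s)\,ds+\sqrt{1-\alpha}\int_{t_i}^t\sigma(v^n_s)\,dV_s,\\
b^n_t=\xi^n_i+\int_{t_i}^tb^n_sh(v^n_s)\,dY_s,\qquad w^n_t=\beta I+\int_{t_i}^t\Sigma(v^n_s)\,ds.
\end{gathered}
\end{equation}
Continue the recursion with
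\begin{equation}\label{eq:next}
\hat v^n_{i+1}=v^n_{t_{i+1}-}+(\alpha w^n_{t_{i+1}-})^{1/2}y,\qquad\xi^n_{i+1}\eta^n_{i+1}(\varphi)=\nu^i_n\big(b^n_{t_{i+1}-}\varphi(\hat v^n_{i+1})\big).
\end{equation}
Evaluating $(b^n/\xi^n_i,v^n,\alpha w^n)$ at the seeds $\zeta^{n,i}_j$ produces the particles $(a_j,v_j,\omega_j)$ of Section 3. We use this realisation from now on. The ideal particle is realised by \eqref{eq:generic} with $(\alpha,\xi^n_i,\eta^n_i)$ replaced by $(0,\rho_{t_i}(\one),\pi_{t_i})$. Conditioning it on $\mathcal Y$ then amounts to applying $\nu$.

Since $h$ is bounded, $\|b^n_t\|_p\le C\|\xi^n_i\|_p$. Also $\|\xi^n_{i+1}\|_p\le\|b^n_{t_{i+1}-}\|_p$ by \eqref{eq:next}. Induction on $i$ and \eqref{eq:generic} give, for $s,t\le T$ in the same interval $[t_i,t_{i+1})$,
\begin{equation}\label{eq:moments}
\|b^n_t\|_p\le C,\qquad|w^n_t|\le C,\qquad\|(b^n,v^n,w^n)_t-(b^n,v^n,w^n)_s\|_p\le C|t-s|^{1/2}.
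\end{equation}

Next we separate each Gaussian measure from its centre. By the heat equation,
\[
\Gamma_{x,\alpha w}(\varphi)=\varphi(x)+\alpha R_\alpha\varphi(x,w),\qquad R_\alpha\varphi(x,w)=\frac12\int_0^1\Gamma_{x,\lambda\alpha w}(w:D^2\varphi)\,d\lambda.
\]
For $\varphi\in C_b^2$ and $|w|\le C$, the function $R_\alpha\varphi(x,w)$ is bounded by $C\|\varphi\|_{2,\infty}$ and continuous in $(\alpha,x,w)$, with $R_0\varphi=\frac12w:D^2\varphi$. For $\varphi\in C_b^4$ it is Lipschitz in $(x,w)$ with constant $C\|\varphi\|_{4,\infty}$, again by the heat equation. Thus, on $[t_i,t_{i+1})$,
\begin{equation}\label{eq:split}
\rho^n_t=\mu^n_t+\alpha\kappa^n_t,\qquad\mu^n_t(\varphi)=\nu^i_n\big(b^n_t\varphi(v^n_t)\big),\qquad\kappa^n_t(\varphi)=\nu^i_n\big(b^n_tR_\alpha\varphi(v^n_t,w^n_t)\big).
\end{equation}
We work with the field $Z^n=r_n(\mu^n-\rho)$, so that $U^n=Z^n+r_n\alpha\kappa^n$. The advantage is that the equation for $Z^n$ involves only two derivatives of the test function, which is as many as $h$ has.

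\begin{proposition}\label{prop:evolution}
For $\psi\in C_b^{1,2}$,
\begin{equation}\label{eq:Zn}
Z^n_t(\psi_t)=\int_0^tZ^n_s(\partial_s\psi_s+A\psi_s)\,ds+\int_0^tZ^n_s(h\psi_s)\,dY_s+\frac{r_n}{\sqrt n}M^n_t(\psi)+r_n\alpha B^n_t(\psi),
\end{equation}
where, with $J^n_i=b^n_{t_i-}\big[\psi_{t_i}(\hat v^n_i)-\psi_{t_i}(v^n_{t_i-})\big]$,
\begin{align*}
M^n_t(\psi)&=\sum_{0\le t_i\le t}G^i_n\Big(b^n_{t_i}\psi_{t_i}(v^n_{t_i})+\sqrt{1-\alpha}\int_{t_i}^{t\wedge t_{i+1}}b^n_s(\nabla\psi_s^\top\sigma)(v^n_s)\,dV_s\Big)+\sum_{0<t_i\le t}G^{i-1}_n(J^n_i),\\
B^n_t(\psi)&=-\frac12\int_0^t\mu^n_s(\Sigma:D^2\psi_s)\,ds+\sum_{0<t_i\le t}\nu\big(b^n_{t_i-}R_\alpha\psi_{t_i}(v^n_{t_i-},w^n_{t_i-})\big).
\end{align*}
Moreover, $\tn{Z^n}_p+\tn{U^n}_p\le C$.
\end{proposition}

\begin{proof}
Between corrections, It\^o's formula for the generic particle gives
\[
d\big(b^n\psi(v^n)\big)=b^n\Big[\big(\partial_s\psi+A\psi-\tfrac\alpha2\Sigma:D^2\psi\big)(v^n)\,ds+(h\psi)(v^n)\,dY+\sqrt{1-\alpha}\,(\nabla\psi^\top\sigma)(v^n)\,dV\Big].
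\]
Apply $\nu^i_n$. Both $\nu^i_n$ and $\nu$ commute with the $ds$ and $dY$ integrals, since they are $L^2$ contractions and commute with Riemann sums. The $dV$ integral has $\nu$-mean zero, since $V$ is independent of $u$ and $\mathcal H_i$. On this integral, therefore, $\nu^i_n=n^{-1/2}G^i_n$.

At time $t_i$, since $q(\eta^n_i,u)$ has law $\eta^n_i$,
\begin{equation}\label{eq:resample}
\mu^n_{t_i}(\psi_{t_i})=\xi^n_i\eta^n_i(\psi_{t_i})+n^{-1/2}G^i_n\big(b^n_{t_i}\psi_{t_i}(v^n_{t_i})\big).
\end{equation}
For $i=0$ the first term on the right is $\pi_0(\psi_0)$. For $i\ge1$, by \eqref{eq:next}, it is
\[
\mu^n_{t_i-}(\psi_{t_i})+n^{-1/2}G^{i-1}_n(J^n_i)+\nu(J^n_i).
\]
Integrating over $y$ shows that $\nu(J^n_i)$ is $\alpha$ times the $i$th summand of $B^n$. Adding up these contributions and subtracting \eqref{eq:zakai} proves \eqref{eq:Zn}.

With $\psi_s=P_{t-s}\varphi$, equation \eqref{eq:Zn} becomes
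\begin{equation}\label{eq:mild}
Z^n=F^n+KZ^n,\qquad F^n_t(\varphi)=r_nn^{-1/2}M^n_t(P_{t-\cdot}\varphi)+r_n\alpha B^n_t(P_{t-\cdot}\varphi).
\end{equation}
Here $F^n$ is a field because $Z^n$ is one. Lemma \ref{lem:seeds}(a), \eqref{eq:moments}, (P1) and the Burkholder--Davis--Gundy inequality give $\tn{F^n}_p+\tn{\kappa^n}_p\le C$. Proposition \ref{prop:linear}(a) completes the proof.
\end{proof}

\section{Step Two: Passage to the Limit}

We first show that the generic particle converges to the ideal one.

\begin{lemma}\label{lem:particle}
$(b^n,v^n,w^n)\to(b,v,w)$ uniformly on $[0,T]$, in $\nu\otimes\Pt$-probability.
\end{lemma}

\begin{proof}
By \eqref{eq:resample} and the bound on $Z^n$, we have $\xi^n_i\eta^n_i(\varphi)\to\rho_{t_i}(\varphi)$ in $L^2$ for every $\varphi\in C_b^2$. This class contains $\one$ and a countable convergence determining set. Hence, in probability, $\xi^n_i\to\rho_{t_i}(\one)$ and $\eta^n_i\to\pi_{t_i}$ weakly. The choice of $q$ gives $v^n_{t_i}\to v_{t_i}$ in probability.

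The processes $v^n$ and $v$ are driven by the same $V$. By Gronwall's lemma, the mean square of $\sup_{[t_i,t_{i+1})}|v^n-v|$, conditionally on the starting points, is at most $C(|v^n_{t_i}-v_{t_i}|^2+\alpha^2)$. So $v^n\to v$. Since $\Sigma$ and $h$ are bounded and continuous, the convergence of $w^n$ and of
\[
b^n_t=\xi^n_i\exp\Big(\int_{t_i}^th(v^n_s)\,dY_s-\frac12\int_{t_i}^t|h(v^n_s)|^2ds\Big)
\]
follows.
\end{proof}

\begin{proposition}\label{prop:limit}
There is a field $U$ such that $U^n\to U$, and $U$ satisfies \eqref{eq:limit} for all $\varphi\in C_b^4$.
\end{proposition}

\begin{proof}
Consider the arguments of $\nu$, $\nu^i_n$ and $G^i_n$ in the formulae for $\kappa^n$, $M^n$ and $B^n$. Each converges in $L^2$, by Lemma \ref{lem:particle}, the moment bounds \eqref{eq:moments} and It\^o's isometry. In particular $J^n_i\to0$. By Lemma \ref{lem:seeds}(b), and dominated convergence for the time integral, $\kappa^n_t(\varphi)$, $M^n_t(\psi)$ and $B^n_t(\psi)$ converge in $L^2$ to
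\begin{align}
\kappa_t(\varphi)&=\tfrac12\nu\big(b_t\,w_t:D^2\varphi(v_t)\big)=\theta_t(D^2\varphi),\nonumber\\
M_t(\psi)&=\sum_{0\le t_i\le t}G^i\Big(b_{t_i}\psi_{t_i}(v_{t_i})+\int_{t_i}^{t\wedge t_{i+1}}b_s(\nabla\psi_s^\top\sigma)(v_s)\,dV_s\Big),\label{eq:M}\\
B_t(\psi)&=-\frac12\int_0^t\nu\big(b_s(\Sigma:D^2\psi_s)(v_s)\big)\,ds+\sum_{0<t_i\le t}\kappa_{t_i-}(\psi_{t_i}).\nonumber
\end{align}
The arguments of the $G^i$ depend only on the seed and on $Y$, and the blocks are independent. So $M$ is centred Gaussian given $\mathcal Y$. For test functions that do not depend on time, It\^o's isometry shows that its covariance is \eqref{eq:cov}.

Put $F_t(\varphi)=c_MM_t(P_{t-\cdot}\varphi)+c_QB_t(P_{t-\cdot}\varphi)$. Both $F$ and $\kappa$ are fields. Indeed, (F2) follows from the formulae above by (P3), Lemma \ref{lem:seeds}(a) and dominated convergence, and the other requirements pass to the limit. Thus $F^n\to F$. By \eqref{eq:mild} and Proposition \ref{prop:linear}(b),
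\[
Z^n\to Z:=(I-K)^{-1}F,\qquad U^n\to U:=Z+c_Q\kappa.
\]

Let $\varphi\in C_b^4$, so that $A\varphi$ and $h\varphi$ are in $C_b^2$. Letting $n\to\infty$ in \eqref{eq:Zn} gives
\begin{equation}\label{eq:Z}
Z_t(\varphi)=\int_0^tZ_s(A\varphi)\,ds+\int_0^tZ_s(h\varphi)\,dY_s+c_MM_t(\varphi)+c_QB_t(\varphi).
\end{equation}
Now apply It\^o's formula to $\frac12b_t\,w_t:D^2\varphi(v_t)$, and then apply $\nu$. On $[t_i,t_{i+1})$ this gives
\[
d\kappa_t(\varphi)=\tfrac12\nu\big(b_t(\Sigma:D^2\varphi)(v_t)\big)\,dt+\theta_t(AD^2\varphi)\,dt+\theta_t(hD^2\varphi)\,dY_t,\qquad\kappa_{t_i}(\varphi)=\tfrac\beta2\rho_{t_i}(\Delta\varphi).
\]
Summing over the intervals and comparing with \eqref{eq:Q}, we find
\[
\kappa_t(\varphi)=\int_0^t\kappa_s(A\varphi)\,ds+\int_0^t\kappa_s(h\varphi)\,dY_s+Q_t(\varphi)-B_t(\varphi).
\]
Adding $c_Q$ times this identity to \eqref{eq:Z} gives \eqref{eq:limit}.
\end{proof}

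\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (ii).} Existence is Proposition \ref{prop:limit}. Uniqueness is Proposition \ref{prop:linear}(c), applied to the difference of two solutions.

\smallskip
\emph{Parts (i) and (iii).} Let $\varphi\in C_b^4$. At each fixed time, $U^n_t(\varphi)$ is bounded in every $L^p$ and converges in $L^2$, so it converges in every $L^p$. For $s,t$ in the same interval $[t_i,t_{i+1})$,
\[
\|U^n_t(\varphi)-U^n_s(\varphi)\|_p\le C\|\varphi\|_{4,\infty}|t-s|^{1/2}.
\]
For the part $Z^n$ of $U^n$, this follows from \eqref{eq:Zn}, the bound on $\tn{Z^n}_p$ and Lemma \ref{lem:seeds}(a). For $\kappa^n$, it follows from \eqref{eq:moments} and the Lipschitz property of $R_\alpha\varphi$. By Fatou's lemma the same bound holds for $U$.

Take $p>4$. By Kolmogorov's continuity theorem \cite[Theorem I.2.1]{RY}, the $\frac14$-H\"older constants of $U^n(\varphi)$ and of a version of $U(\varphi)$ on these intervals have $L^p$ norms at most $C\|\varphi\|_{4,\infty}$. Hence $\|\sup_{t\le T}|U^n_t(\varphi)|\|_p\le C\|\varphi\|_{4,\infty}$, which is (i) for $\rho^n$. Further, for a finite grid $\Pi\subset[0,T]$ of mesh $\tau$ that contains $t_0,\dots,t_N$,
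\[
\Big\|\sup_{t\le T}|U^n_t(\varphi)-U_t(\varphi)|\Big\|_p\le\sum_{s\in\Pi}\|U^n_s(\varphi)-U_s(\varphi)\|_p+C\|\varphi\|_{4,\infty}\tau^{1/4}.
\]
Letting $n\to\infty$ and then $\tau\to0$ proves the uniform convergence of $U^n(\varphi)$, in every $L^p$.

For the normalised error, use the identity
\[
\bar U^n_t(\varphi)=\frac{U^n_t(\varphi)-\pi^n_t(\varphi)U^n_t(\one)}{\rho_t(\one)}.
\]
Here $|\pi^n_t(\varphi)|\le\|\varphi\|_{0,\infty}$, and $\sup_{t\le T}\rho_t(\one)^{-1}$ has all moments. H\"older's inequality gives (i) for $\pi^n$, in every $L^p$. In particular $\pi^n(\varphi)\to\pi(\varphi)$ uniformly on $[0,T]$ in every $L^p$. The same identity now gives the convergence of $\bar U^n(\varphi)$.

Uniform convergence in probability implies convergence in distribution in the Skorokhod space, and a convergent sequence of laws on a Polish space is tight. This settles the case of $\R^{\mathbb N}$. To define $H$, let $\chi_k$, $k\in\mathbb N^d$, be the Hermite functions. Their norms $\|\chi_k\|_{4,\infty}$ grow at most polynomially, so $\sum_k(1+|k|)^{-l}\|\chi_k\|_{4,\infty}^2<\infty$ for some $l$. Let $H$ consist of the tempered distributions $z$ with
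\[
\|z\|_H^2=\sum_k(1+|k|)^{-l}z(\chi_k)^2<\infty.
\]
By (i) and dominated convergence in $k$, $\Et\sup_{t\le T}\|U^n_t-U_t\|_H^2\to0$, and likewise for $\bar U^n$.

\smallskip
\emph{Part (iv).} First, $X_T$ is not almost surely constant. If it were, all $X_t$ would be square integrable, since $f$ and $\sigma$ are bounded. By It\^o's formula and the Lipschitz property of $f$, the variance $e(t)=\mathbb E|X_t-\mathbb EX_t|^2$ would satisfy $e'\ge-Ce$. Then $e(T)=0$ would force $e=0$ on $[0,T]$, contrary to the hypothesis.

Choose $\varphi\in C_c^\infty$ such that $\varphi(X_T)$ is not constant. The exponential in \eqref{eq:KS} is positive, so $\pi_T(\varphi^2)-\pi_T(\varphi)^2>0$ almost surely. Hence $G^N(\varphi(v_T))$ is a non-degenerate Gaussian variable given $\mathcal H_N$. By \eqref{eq:limit} and \eqref{eq:M}, with $c_M=1$ and $c_Q=0$,
\[
U_T(\varphi)=U_{T-}(\varphi)+\rho_T(\one)G^N(\varphi(v_T)),\qquad\bar U_T(\varphi)=\bar U_{T-}(\varphi)+G^N(\varphi(v_T)).
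\]
The left limits are $\mathcal H_N$-measurable, so $U_T(\varphi)$ and $\bar U_T(\varphi)$ are almost surely non-zero. The two quantities in (iv) equal $n^{\varepsilon-1/2}|U^n_T(\varphi)|$ and $n^{\varepsilon-1/2}|\bar U^n_T(\varphi)|$. By (iii) they tend to infinity in probability.

\smallskip
\emph{The last two assertions.} Let $\varepsilon\le1/2$. Then $\bar U_0=U_0$ and $\Et U_0(\varphi)=\frac\beta2\pi_0(\Delta\varphi)$. This is non-zero for $\varphi(x)=\cos(\lambda x^1)$ with $\lambda>0$ small, so by (iii) the exponent in (i) is exact. Finally, the joint law of $Y|_{[0,T]}$ and the blocks under $\mathbb P$ has density $\rho_T(\one)\in L^2$ with respect to their law under $\Pt$. Our estimates hold in every $L^p$, so the Cauchy--Schwarz inequality transfers them to $\mathbb P$.
\end{proof}

\begin{remark}
The solution of \eqref{eq:limit} is also unique in law. By \eqref{eq:M} and Lemma \ref{lem:seeds}(a), $M_t(\psi)$ is the $L^2$ limit of the sums $M_0(\psi_0)+\sum_l(M_{s_l}-M_{s_{l-1}})(\psi_{s_l})$ over partitions of $[0,t]$ whose mesh tends to zero. Hence $U=\sum_kK^kF+c_Q\kappa$ is a non-anticipating functional of $Y$ and the processes $M(\varphi)$. By Proposition \ref{prop:linear}(c), a solution on any other space equals the same functional.
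\end{remark}

\begin{remark}
The coupling does not depend on $T$. The convergence in (iii) therefore holds locally uniformly on $[0,\infty)$, and so in the corresponding Skorokhod spaces over $[0,\infty)$.
\end{remark}

\section{Conclusions}

The error of the Gaussian mixture filter is the image, under a fixed bounded linear map, of a sampling noise of order $n^{-1/2}$ and a bias of order $n^{-\varepsilon}$. Once the seeds are coupled, both converge in $L^2$ after rescaling, because the generic particle does. This gives the rate, the central limit theorem and the threshold $\varepsilon=1/2$ in one argument. The proof uses the conditional independence of the new means, so it does not cover tree based branching, which is also outside the scope of \cite{CL2}.

\appendix
\section{Appendix}

\subsection{The corrections in Remark \ref{rem:corrections} are necessary}

Take $d=1$, $f=\sigma=h=0$, and let $\pi_0$ be the point mass at $0$. Then $\rho_t=\pi_t=\pi_0$ and all weights equal $1$. Write the means on $[t_i,t_{i+1})$ as $\sqrt\alpha\,z_j$. A correction adds independent $\mathcal N(0,\beta)$ variables to the $z_j$ and then resamples uniformly. So each $z_j$ has law $\mathcal N(0,i\beta)$. Apart from adding $\beta$ to the average of the $z_j^2$, these operations change the averages of $z_j$ and $z_j^2$ by centred variables of variance $O(1/n)$. Therefore, in $L^2$,
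\[
\frac1n\sum_jz_j=O(n^{-1/2}),\qquad\frac1n\sum_jz_j^2=i\beta+O(n^{-1/2}).
\]
For $\varphi\in C_b^3$ and $t\in[t_i,t_{i+1})$, Taylor's formula gives
\[
n^\varepsilon\big(\rho^n_t(\varphi)-\rho_t(\varphi)\big)=\frac{(i+1)\beta}2\varphi''(0)+O\big(n^{(\varepsilon-1)/2}+n^{-\varepsilon/2}\big)\quad\text{in }L^2.
\]
For $\varepsilon<1$ the limit exists, and three conclusions follow.
\begin{itemize}\itemsep0pt
\item The limit is not a signed measure.
\item It jumps at each $t_i$. The term $\Lambda$ in \cite[Proposition 5.2]{CL2} vanishes for this model, so the equation as written there would make the limit constant.
\item There is no divergence for $1/2<\varepsilon<1$.
\end{itemize}

\subsection{Comparison of the two formulae for $\Lambda$}

The formula in \cite[Proposition 5.2]{CL2} is stated for $d=1$ and $\varepsilon=1/2$, and has four terms. The first and fourth correspond to the two parts of \eqref{eq:cov}, with $\rho_s(\one)\rho_s$ in place of $\gamma_s$. The second and third correspond to the two integrals in \eqref{eq:Q}. In them the variance $w_s$ is replaced by a constant, the differential operator in the drift is different, and $Y$ is replaced by an independent Brownian motion. The sum in \eqref{eq:Q} has no counterpart there. It comes from the variance $\alpha\beta$ added at each correction, and it produces the jumps in the example above.

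\end{document}
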